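\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{What is the Most Harmful Jamming Attack on a Large Fully Connected Gossip Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source updates $n$ fully connected nodes, which gossip to stay current, and an adversary permanently jams a given number of links to maximize the average version age. Kaswan and Ulukus proposed a greedy attack that isolates nodes one by one, and left its optimality open. We settle this question in their model, where all links have the same Poisson rate. If the number of surviving links is $\binom k2$, the greedy attack is the unique optimum, for all $n$ and $k$. For most other budgets in a large network it is not optimal. Write the number of surviving links as $\binom{N-1}{2}+r$ with $1\le r\le N-1$. Once $N$ exceeds an absolute constant, every optimal attack isolates $n-N$ nodes and arranges the remaining jammers in one of two explicit patterns: a star, or a graph made of disjoint links, $4$-cycles and at most one other short path or cycle. The optimum switches from the first pattern to the second at $r=(1+o(1))N/\log N$. Although often suboptimal, the greedy attack is within an additive constant of the optimum for every budget, at fixed source and gossip rates. We also prove a sharp degree bound on the age of any undirected network with equal link rates, which shows that no regular network is staler than disjoint cliques of the same degree and total size.
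\end{abstract}

\section{Introduction}\label{sec:intro}

We study how much a jamming adversary can degrade the timeliness of a fully connected gossip network. A source generates new versions of a file at rate $\lambda_s$ and updates each of $n$ nodes at rate $\frac{\lambda}{n}$. Every node also updates every other node at rate $\frac\lambda n$. The adversary places $\tilde n$ jammers on distinct inter-node links, so that $\bar n=\binom n2-\tilde n$ links survive. The jammers do not move, and the surviving links keep their rates. Where should the jammers go, and what is the largest average version age that they can cause?

Version age in gossip networks was analyzed by Yates \cite{Yates}, who gave a recursion for arbitrary topologies and showed that full connectivity yields age of order $\log n$. Later works treat rings and clustered networks \cite{Buyukates}, grids and hypercubes \cite{Srivastava}, and random graphs \cite{Maranzatto}; see the survey \cite{Survey}. Maranzatto and Michelen \cite{MM} identify age with a first passage percolation time and determine its order on all graphs of bounded degree.

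Jamming was introduced into this model by Kaswan and Ulukus \cite{KUring,KU}. For the fully connected network, \cite{KU} proposes a greedy placement that packs the surviving links into a clique and at most one further node. It shows that the age under this placement stays $O(\log n)$ for $O(n\log n)$ jammers. It also shows that each greedy step is optimal given the previous ones, that one clique is staler than several equal cliques, and, by enumeration, that the greedy placement is optimal in some small cases. Whether it is optimal among all placements, even when $\bar n$ is a triangular number $\binom k2$, is left open. Bounds that lose a constant factor cannot decide this, and to our knowledge it has remained open.

In this paper, we answer the question. Write $\bar n=\binom{N-1}{2}+r$ with $1\le r\le N-1$.
\begin{itemize}
\item For every undirected network with equal link rates, we bound the average age in terms of the node degrees. The bound is attained by disjoint cliques of equal size (Theorem~\ref{thm:degree}).
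\item If $\bar n$ is triangular, the greedy placement is the unique most harmful one, for every $n$ (Theorem~\ref{thm:triangular}). For every $\bar n$, it is within $\frac{\lambda_s}{\lambda}$ of the maximum age (Corollary~\ref{cor:all}). Thus the robustness found in \cite{KU} holds against all placements.
\item For all sufficiently large $N$, a most harmful placement isolates $n-N$ nodes, and the remaining jammers form either a star or one explicit graph consisting essentially of disjoint links and $4$-cycles. The star, which is the greedy choice, is optimal for $r$ up to $(1+o(1))\frac{N}{\log N}$, and the second graph is optimal beyond that (Theorem~\ref{thm:main}).
\end{itemize}
For example, two jammers in a large network do more harm on disjoint links than on adjacent ones. Concentrating jammers at a node delays that node. However, a delayed node is rarely among the first to receive a new version, so its jammed links do little to slow the initial spread. The second effect carries an extra factor of $\log N$, and it dominates unless the node is almost isolated.

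There are classical analogues for spanning trees of a complete graph with few links removed \cite{KC,GM,PBS}. There, removing a star is the most damaging choice and removing a matching is the least damaging \cite{KC}, which is the opposite of the example above. The reversal is consistent with Rowlinson's theorem that the greedy graph has the largest spectral radius for its number of links \cite{Rowlinson}. We do not use these results. Our proofs use the representation of \cite{MM}, a potential function suggested by the random ordering proof of the Caro--Wei bound \cite{AS}, and a likelihood ratio expansion that measures how jammers interact.

\section{Preliminaries}

Let $G$ be the simple undirected graph of surviving links, and let $d_v$ be the degree of node $v$. All updates follow independent Poisson processes, and a node keeps the newest version it has seen. The source updates each node at rate $\frac\lambda n$, and each link of $G$ has rate $\frac{\lambda}{\epsilon n}$ in each direction, where $\epsilon>0$. The network analyzed in \cite{KU} has $\epsilon=1$, and the variant with link rate $\frac{\lambda}{n-1}$ has $\epsilon=\frac{n-1}{n}$. Let $\Delta_v$ be the limiting expected number of versions by which $v$ lags the source, and let $\Delta(G)=\frac1n\sum_v\Delta_v$. Uniqueness of a graph always means uniqueness up to isomorphism.

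Give each link of $G$ an exponential weight of rate $1$, and each source link an exponential weight of rate $\epsilon$, all independent. Let $T_v$ be the least weight of a path from the source to $v$. By \cite[Thm.~2]{MM}, the stationary age of a node is distributed as its passage time, and expected version age is $\lambda_s$ times expected age. In our time unit this gives $\Delta_v=\lambda_s\frac{\epsilon n}{\lambda}\E T_v$, so
\begin{align}
\Delta(G)=\frac{\lambda_s}{\lambda}R(G),\qquad R(G)=\sum_v\rho_v,\qquad \rho_v=\epsilon\,\E T_v. \label{eq:R}
\end{align}
Adding a link cannot increase any $T_v$.

Call $v$ \emph{informed} at time $t$ if $T_v\le t$. The set $S_t$ of informed nodes is a Markov chain started from $\emptyset$, in which a node with $j$ informed neighbors becomes informed at rate $\epsilon+j$. The chain is the same if the two directions of a link have independent weights, as in \cite{MM}. We say that the link through which a node is informed is \emph{used}. Given all the times $T_v$, the used links are chosen independently for different nodes, in proportion to their rates.

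Let $\pi_v$ be the position of $v$ in the order of informing, and let $J_v$ be the number of neighbors that precede it. Then $\rho_v$ is the probability that $v$ uses its source link, which is $\E\frac{\epsilon}{\epsilon+J_v}$. Hence the age reduction due to gossip is
\begin{align}
U(G):=n-R(G)=\E\sum_v\frac{J_v}{\epsilon+J_v}. \label{eq:U}
\end{align}
Isolated nodes contribute nothing to $U$, and the adversary wants to minimize $U$. In the clique $K_{D+1}$ the $J_v$ take the values $0,\ldots,D$, so every node has $\rho_v$ equal to
\begin{align}
\phi_D=\frac1{D+1}\sum_{j=0}^D\frac{\epsilon}{\epsilon+j}.
\end{align}
For $\epsilon=1$, we get $R(K_N)=H_N:=\sum_{j=1}^N\frac1j$. The next lemma is the star bound of \cite{KU} in integral form.

\begin{lemma}\label{lem:star}
If $\epsilon\le1$, then $\rho_v\le\sigma(d_v)$, where $\sigma(d)=\int_0^\infty e^{-(d+1)t}(1+t)^d\,dt$. The sequence $\sigma(d)$ decreases to $0$, and
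\begin{align}
\sigma(1)=\tfrac34,\quad \sigma(2)=\tfrac{17}{27},\quad \sigma(3)=\tfrac{71}{128},\quad \sigma(4)=\tfrac{1569}{3125},\quad \sigma(5)<\tfrac12 .
\end{align}
\end{lemma}

\begin{Proof}
After multiplying all weights by $\epsilon$, every rate is at least $1$. The direct path and the $d_v$ two-link paths from the source to $v$ share no links, so $\Prob(\epsilon T_v>t)\le e^{-t}\big((1+t)e^{-t}\big)^{d_v}$. Integrating gives the claims.
\end{Proof}

\section{Bounds on Age of an Arbitrary Network}

\begin{theorem}\label{thm:degree}
For every graph $G$, every $\epsilon>0$ and every integer $D\ge1$,
\begin{align}
U(G)\ge(1-\phi_D)\sum_v\gamma_v,\qquad \gamma_v=1-\Big(1-\frac{d_v}{D}\Big)_+\rho_v. \label{eq:degree}
\end{align}
In particular, if all degrees are at least $D$, then $\Delta(G)\le\frac{\lambda_s}{\lambda}n\phi_D$. Equality holds for a disjoint union of cliques $K_{D+1}$.
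\end{theorem}

\begin{Proof}
For $0\le j\le D$, let
\begin{align}
\psi(j)=\frac1{D+1-j}\sum_{l=j}^D\frac1{\epsilon+l}.
\end{align}
This is the expected remaining wait of an uninformed node of $K_{D+1}$ when $j$ nodes are informed. Put $\psi(j)=\psi(D)$ for $j>D$, and $\delta(j)=\psi(j)-\psi(j+1)$. For $j\le D$,
\begin{align}
(\epsilon+j)\big[\psi(j)+(D-j)\delta(j)\big]=1. \label{eq:psi}
\end{align}
When $c=D-j\ge1$, this gives
\begin{align}
(\epsilon+j)\delta(j)=\frac1{c(c+1)}\sum_{y=0}^{c-1}\frac{c-y}{\epsilon+D-y}=\frac12\,\E\frac{1}{\epsilon+D-Y_c},
\end{align}
where $\Prob(Y_c\ge y)=\frac{(c-y)(c-y+1)}{c(c+1)}$ for $0\le y\le c$. These tail probabilities increase with $c$, and $\delta(j)=0$ for $j\ge D$. Therefore $(\epsilon+j)\delta(j)$ and $\delta(j)$ are nonnegative and nonincreasing in $j$. In particular,
\begin{align}
(\epsilon+j)\delta(j)\le\epsilon\,\delta(0)=\frac{1-\phi_D}{D}. \label{eq:delta}
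\end{align}

In state $S$, let $j_v$ be the number of informed neighbors of $v$, and let $h_v=\epsilon+j_v$. The drift of $\Psi(S)=\sum_{v\notin S}\psi(j_v)$ is
\begin{align}
-\sum_{v\notin S}h_v\psi(j_v)-\sum_{uv\in G:\;u,v\notin S}\big[h_u\delta(j_v)+h_v\delta(j_u)\big].
\end{align}
Since $\delta$ is nonincreasing, each bracket is at least $h_u\delta(j_u)+h_v\delta(j_v)$. The drift is thus at most
\begin{align}
-\sum_{v\notin S}h_v\big[\psi(j_v)+(d_v-j_v)\delta(j_v)\big]\le-\sum_{v\notin S}\Big[1-(1-\phi_D)\Big(1-\frac{d_v}D\Big)_+\Big].
\end{align}
Here we used (\ref{eq:psi}) and (\ref{eq:delta}) when $j_v\le D$, and $h_v\psi(j_v)\ge1$ when $j_v>D$. The potential starts at $n\phi_D/\epsilon$ and ends at $0$. Integrating the drift and multiplying by $\epsilon$ gives
\begin{align}
n\phi_D\ge R(G)-(1-\phi_D)\sum_v\Big(1-\frac{d_v}D\Big)_+\rho_v,
\end{align}
which is (\ref{eq:degree}).
\end{Proof}

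Taking $\epsilon=\frac Dn$ covers the usual model of a $D$-regular network, in which each node divides a total rate $\lambda$ among its neighbors.

\section{Optimality of the Greedy Placement for Triangular Numbers}

\begin{theorem}\label{thm:triangular}
Let $0<\epsilon\le1$ and $1\le k\le n$. Among all graphs with $n$ nodes and $\binom k2$ links, the average age is uniquely maximized by $K_k$ together with $n-k$ isolated nodes.
\end{theorem}

\begin{Proof}
For $k\le2$ there is only one graph. Let $k\ge4$ and $D=k-1$, and suppose that $U(G)\le U(K_k)=k(1-\phi_D)$. Let $b$ be the number of nodes of degree at least $D$, and let $L$ be the set of nodes with $1\le d_v<D$. Isolated nodes have $\gamma_v=0$, so Theorem~\ref{thm:degree} gives
\begin{align}
\sum_{v\in L}\gamma_v\le k-b. \label{eq:budget}
\end{align}
If $L$ is empty, at most $k$ nodes carry all the links, and they form $K_k$. Suppose that $L$ is not empty. Summing degrees,
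\begin{align}
k(k-1)\le b(b-1)+\sum_{v\in L}\big(d_v+\min\{d_v,b\}\big). \label{eq:count}
\end{align}
Since $k(k-1)-b(b-1)=(k-b)(D+b)$, inequalities (\ref{eq:budget}) and (\ref{eq:count}) contradict each other if
\begin{align}
d_v+\min\{d_v,b\}<\gamma_v(D+b)\quad\text{for all }v\in L. \label{eq:need}
\end{align}
For $d<D$, the ratio $\frac{d+\min\{d,b\}}{D+b}$ is largest at $b=d$. So (\ref{eq:need}) follows from $\gamma_v>\frac{2d_v}{D+d_v}$, which is equivalent to $\rho_v<\frac{D}{D+d_v}$. For $k\ge5$ this holds by Lemma~\ref{lem:star}, because $\sigma(1)<\frac45$, $\sigma(2)<\frac23$, $\sigma(3)<\frac47$, $\sigma(4)<\frac59$, and $\sigma(d)<\frac12$ for $d\ge5$.

For $k=4$, we have $\gamma_v\ge\frac12$ if $d_v=1$, and $\gamma_v\ge\frac{64}{81}$ if $d_v=2$. By (\ref{eq:budget}), $b\le3$.
\begin{itemize}
\item If $b=0$ or $b=3$, these bounds give (\ref{eq:need}).
\item If $b=2$, at least five links meet $L$. Then $\sum_{v\in L}\gamma_v\ge2\cdot\frac{64}{81}+\frac12>2$, contrary to (\ref{eq:budget}).
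\item If $b=1$, then (\ref{eq:need}) holds except possibly for equality at leaves with $\rho_v=\frac34$. To avoid a contradiction, all nodes of $L$ must be such leaves and (\ref{eq:count}) must be an equality, so the links form a six-link star. But a leaf of this star can also be reached through the other leaves, so it has $\rho_v<\frac34$.
\end{itemize}

For $k=3$, put $u(j)=\frac{j}{\epsilon+j}$ and use (\ref{eq:U}). The positive values of $J_v$ are $(1,1,1)$, $(2,1)$ or $(3)$. The triangle always gives $(2,1)$. Every other graph is a forest and gives $(1,1,1)$ with positive probability. This outcome exceeds the value of the triangle by $2u(1)-u(2)\ge\frac13$. The outcome $(3)$ falls short of it by less than $1$, and occurs only in the star when the center is last. The center is last with probability $\frac34\cdot\frac{2\epsilon}{3\epsilon+1}\cdot\frac{\epsilon}{2\epsilon+2}\le\frac3{32}$. It is first or second, giving $(1,1,1)$, with probability at least $\frac12$. As $\frac16>\frac3{32}$, the triangle is the unique minimizer of $U$.
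\end{Proof}

For general $\bar n\ge1$, define $N$, $r$ and $s$ by
\begin{align}
\bar n=\binom{N-1}2+r=\binom N2-s,\qquad 1\le r\le N-1,\qquad s=N-1-r. \label{eq:Nrs}
\end{align}
The greedy placement isolates $n-N$ nodes and jams a star of $s$ links in the remaining $K_N$. Let $\Delta^*$ be the maximum average age over all placements.

\begin{corollary}\label{cor:all}
For $0<\epsilon\le1$ and all $n$ and $\bar n\ge1$, both $\frac{\lambda}{\lambda_s}\Delta^*$ and the value of $R$ under the greedy placement lie between $n-N+R(K_N)$ and $n-N+R(K_N)+1$.
\end{corollary}

\begin{Proof}
The greedy graph is contained in $K_N$, which gives the lower bound. For the upper bound, delete $r$ links from any graph with $\bar n$ links and apply Theorem~\ref{thm:triangular}. This gives $R\le n-N+1+R(K_{N-1})$, and $R(K_{N-1})<R(K_N)$.
\end{Proof}

For instance, with $\epsilon=1$ and $\tilde n=\lfloor cn\log n\rfloor$ for a constant $c$, we get $\frac{\lambda}{\lambda_s}\Delta^*=(1+c)\log n+O(1)$.

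\section{Version Age in a Nearly Complete Network}\label{sec:near}

From here on, $\epsilon=1$. In this section the network is $K_N$ with a set $A$ of at most $N-2$ links jammed. We regard $A$ as a graph on the $N$ nodes, and write
\begin{align}
F(A)=R(K_N-A)-H_N,\qquad \omega=\frac{\log N}{N}.
\end{align}
Limits are taken as $N\to\infty$, and $C$ denotes a constant that may change from line to line.

As in the analysis of passage times on the complete graph \cite{Janson}, we split time into steps. \emph{Step $i$} is the interval during which $|S_t|=i$. A link is \emph{cut} if exactly one of its endpoints is informed. Let $c_A(S)$ be the number of cut links of $A$, and let $c_i$ be its value in step $i$. The total jump rate in step $i$ is
\begin{align}
q_i=(i+1)(N-i)-c_i .
\end{align}
Given the sequence of jumps, the lengths of the steps are independent exponential variables with rates $q_i$. Since $R=\E\sum_i\frac{N-i}{q_i}$,
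\begin{align}
F(A)=\E\sum_{i=1}^{N-1}\frac{c_i}{(i+1)q_i}=\E\int_0^\infty\frac{c_A(S_t)}{|S_t|+1}\,dt. \label{eq:F}
\end{align}

Let $i_0=\lceil 3N/4\rceil$. As $c_0=0$ and $c_i\le N-2$, we have $q_i\ge\frac12(i+1)(N-i)\ge\frac18(i+1)N$ for $i<i_0$. Thus, for $p\le i_0$ and conditionally on the first $p-1$ jumps,
\begin{align}
\Prob(\pi_v=p)\le\frac p{q_{p-1}}\le\frac8N,\qquad \Prob(\text{jump $p$ uses a given link})\le\frac{8}{pN}. \label{eq:jump}
\end{align}
Let $\tau$ be the time at which step $i_0$ begins, and let $\theta_v=(T_v-\tau)_+$.

\begin{lemma}\label{lem:late}
Let $z$ be a node of maximum degree in $A$, and let $d_*$ be its number of surviving links. Condition on the history up to $\tau$. If $\deg_A(v)\le N/2$, which holds for all $v\ne z$, then $\theta_v$ is stochastically dominated by an exponential variable of rate $N/4$. For large $N$, $\theta_z$ is dominated by $\frac5N$ plus an exponential variable of rate $d_*+1$.
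\end{lemma}

\begin{Proof}
Two degrees in $A$ sum to at most $N-1$, so only $z$ can have degree above $N/2$. An uninformed node with $\deg_A(v)\le N/2$ has at least $N/4$ surviving links to $S_\tau$, which proves the first claim. For a surviving link $zu$, let $X_u$ be the least residual weight from $S_\tau$ to $u$, with $X_u=0$ if $u\in S_\tau$. The route to $z$ through $u$ takes longer than $t$ with probability at most $e^{-t}\E e^{X_u}\le e^{-t+5/N}$. These $d_*$ routes and the source link are independent, so $\Prob(\theta_z>t)\le e^{-(d_*+1)(t-5/N)}$.
\end{Proof}

\subsection{Jammers Concentrated at a Node}

\begin{lemma}\label{lem:conc}
(a) If $A$ has $s\le N-2$ links and maximum degree $\alpha N=N-1-d_*$, then, uniformly in $A$,
\begin{align}
F(A)\le\Big(\frac{2s}N-\alpha^2+o(1)\Big)\omega+\frac1{d_*+1}.
\end{align}
(b) If $A$ is a star with $N-1-r$ links and $1\le r=o(N)$, then
\begin{align}
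F(A)\ge\Big(\frac r{r+1}-o(1)\Big)\omega+\frac1{r+1}.
\end{align}
\end{lemma}

\begin{Proof}
(a) Let $i_1=\lfloor N/\sqrt{\log N}\rfloor$. For $p\le i_1$, we have $p/q_{p-1}\le(1+o(1)+C/p)/N$. Hence, for $i\le i_1$ and every $v$,
\begin{align}
\Prob(\pi_v\le i)\le\frac{(1+o(1))i+C\log 2i}{N}. \label{eq:pos}
\end{align}
The rate at which $z$ is informed is one plus the number of informed nodes among its $d_*$ neighbors. Applying (\ref{eq:pos}) to those neighbors gives
\begin{align}
\Prob(\pi_z=p)\le\frac{1-\alpha+o(1)}N+\frac{C\log2p}{pN},\qquad p\le i_1. \label{eq:posz}
\end{align}
Therefore, for $i\le i_1$,
\begin{align}
\E c_i\le\sum_v\deg_A(v)\Prob(\pi_v\le i)\le\Big(\frac{2s}N-\alpha^2+o(1)\Big)i+C\log^22i .
\end{align}
It follows that the steps $i<i_1$ contribute at most $(2s/N-\alpha^2+o(1))\omega$ to (\ref{eq:F}). The steps $i_1\le i<i_0$ contribute at most $\sum_{i\ge i_1}8/(i+1)^2=o(\omega)$.

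After $\tau$, charge each cut link to its uninformed endpoint. By Lemma~\ref{lem:late}, the nodes other than $z$ contribute at most $\frac CN\sum_{v\neq z}\deg_A(v)\E\theta_v=O(1/N)$. At most $|S_t|$ links are charged to $z$, so it contributes at most $\E\theta_z\le\frac1{d_*+1}+\frac5N$.

(b) Let $z$ be the center. Since $1+J_v\le\pi_v$, we have $F(A)\ge\rho_z-\E\frac1{\pi_z}$. By (\ref{eq:posz}) with $\alpha\to1$, we have $\E\frac1{\pi_z}\le o(\omega)+\frac1{i_1}=o(\omega)$.

Let $T'_u$ be the passage times in the clique $K_{N-1}$ obtained by deleting $z$. In that clique $\E(|S_t|+1)\le e^{Nt}$, so $\Prob(T_u'\le t)\le e^{Nt}/(N-1)$. Integrating gives $\E(t-T'_u)_+\le\frac1N+(t-\omega)_+$. By Jensen's inequality, with the sum over the $r$ neighbors of $z$,
\begin{align}
\Prob(T_z>t)=\E\exp\Big(-t-\sum_u(t-T_u')_+\Big)\ge\exp\Big(-t-\frac rN-r(t-\omega)_+\Big).
\end{align}
Thus $\rho_z\ge(1-\omega-\frac rN)(\omega+\frac1{r+1})$, and (b) follows.
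\end{Proof}

\subsection{Interaction Between Jammers}

For disjoint sets of links $B$ and $\Gamma$, define the interaction of the jammers in $\Gamma$, in the presence of those in $B$, by
\begin{align}
\partial_\Gamma F(B)=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}F(B\cup\Gamma').
\end{align}
By the nodes of $\Gamma$ we mean the endpoints of its links. We will show that the leading term of this interaction depends only on the shape of $\Gamma$.

A \emph{pattern} is a sequence $v_1,\ldots,v_k$ of distinct nodes of $\Gamma$, together with, for each $a\ge2$, a link of $\Gamma$ joining $v_a$ to an earlier node. We call these $k-1$ links its tree links. Given $w_1>\cdots>w_k>0$, set $w(v_a)=w_a$, set $w=0$ at all other nodes, and let $g(uv)=|w(u)-w(v)|$. Define
\begin{align}
\kappa(\Gamma)=\sum_{\text{patterns}}(-1)^{k-1}\sum_e\int_{w_1>\cdots>w_k>0}e^{-w_1}\prod_fg(f)\;dw. \label{eq:kappa}
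\end{align}
Here the link $e$ ranges over the links of $\Gamma$ with exactly one endpoint in the pattern, and $f$ ranges over the links of $\Gamma$ other than $e$ and the tree links.

A pattern contributes only if it meets every link and omits some node. In particular, $\kappa(\Gamma)=0$ if $\Gamma$ is disconnected. Under the probability density $e^{-w_1}$, the gaps $w_a-w_{a+1}$, with $w_{k+1}=0$, are independent exponential variables of mean $1$, so $\E w_a=k-a+1$. This gives Table~\ref{tab:kappa}. For example, the three inner nodes of a four-link path carry four patterns. They contribute $\E(w_1+w_3)=4$ twice and $\E(w_2+w_3)=3$ twice, for a total of $14$. Each of its two four-node subpaths carries eight patterns, and each of these contributes $-1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\Gamma$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $\kappa(\Gamma)$\\ \hline
one link & $2$ & & & & $2$\\
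path with 2 links & $2$ & $-4$ & & & $-2$\\
path with 3 links & & $-2\cdot3$ & $8$ & & $2$\\
path with 4 links & & & $14$ & $-16$ & $-2$\\
triangle & & $-6\cdot 3$ & & & $-18$\\
4-cycle & & & $4\cdot14$ & & $56$\\ \hline
\end{tabular}
\caption{Contributions of the patterns with $k$ nodes to $\kappa(\Gamma)$.}
\label{tab:kappa}
\end{table}

\begin{lemma}\label{lem:inter}
Fix $\ell\ge1$ and a sequence $\eta=\eta_N\to0$. Let $\Gamma$ and $B$ be disjoint, with $|\Gamma|=\ell$ and $|B|\le N-2$, and suppose that every node of $\Gamma$ has degree at most $\eta N$ in $B$. Let $d_*$ be the minimum degree of $K_N-B$. Then, uniformly in $\Gamma$ and $B$,
\begin{align}
\partial_\Gamma F(B)=\big(\kappa(\Gamma)+o(1)\big)\frac{\log N}{N^{\ell+1}}+O\Big(\frac1{d_*N^\ell}\Big).
\end{align}
\end{lemma}

\begin{Proof}
Constants may depend on $\ell$. Run the chain with only $B$ jammed, recording the used links. For $f\in\Gamma$, let $D_f(t)$ be the length of time in $[0,t]$ during which $f$ is cut. Let $M_f(t)=0$ if $f$ has been used by time $t$, and let $M_f(t)=\exp(D_f(t))$ otherwise.

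Jamming $f$ forbids its use and lowers the total jump rate by $1$ while it is cut. Hence $\prod_{f\in\Gamma'}M_f(t)$ is the likelihood ratio, up to time $t$, of the chain with $B\cup\Gamma'$ jammed. Substituting in (\ref{eq:F}) and summing over $\Gamma'$ gives
\begin{align}
\partial_\Gamma F(B)=\E\int_0^\infty\frac{I_1(t)+I_2(t)}{|S_t|+1}\,dt, \label{eq:LR}
\end{align}
where
\begin{align}
I_1=\sum_{e\in\Gamma}\mathbf 1\{e\text{ is cut}\}\,M_e\prod_{f\in\Gamma\setminus\{e\}}(M_f-1),\qquad I_2=c_B(S_t)\prod_{f\in\Gamma}(M_f-1).
\end{align}

\emph{Bounds before $\tau$.} Fix $1\le i<i_0$. In step $i$, both terms vanish unless a node of $\Gamma$ is informed. Let $p\le i$ be the first position taken by such a node, and put $\Lambda=1+\log(i/p)$. Links of $\Gamma$ can be used only after jump $p$. By (\ref{eq:jump}), the probability that $p$ has a given value and that a given set $P\subseteq\Gamma$ is used within the first $i$ jumps is at most
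\begin{align}
\frac CN\Big(\frac\Lambda N\Big)^{|P|}. \label{eq:P}
\end{align}
Requiring in addition that a given node be informed at one of the other jumps up to $i$ multiplies this bound by $8i/N$.

Throughout step $i$, each $D_f$ is at most the total length $\Theta$ of steps $p,\ldots,i$. Given the jumps, $q_j\ge(j+1)N/8$ implies $\|\Theta\|_a\le C_a\Lambda/N$ and $\E\exp(a\Theta)\le C_a$ for each fixed $a\geq 1$. Likewise, the length of step $i$ has $L^a$ norm at most $C_a/(iN)$. So each factor $M_f-1$ costs $C\Lambda/N$, through (\ref{eq:P}) if $f$ is used and through H\"older's inequality if it is not. Since $\sum_{p\le i}\Lambda^\ell\le Ci$, the contribution of $|I_1|$ in step $i$ to (\ref{eq:LR}) is at most
\begin{align}
\sum_{p\le i}\frac CN\Big(\frac\Lambda N\Big)^{\ell-1}\frac1{i^2N}\le\frac C{iN^{\ell+1}}. \label{eq:I1}
\end{align}

For $I_2$, use $c_B(S)\le C\eta N+\sum_v\deg_B(v)\mathbf 1\{v\in S\}$, where the sum is over the nodes outside $\Gamma$. The same argument bounds its contribution in step $i$ by $C(\eta N+i)/(iN^{\ell+2})$. The sum of these bounds over $i<i_0$ is $o(N^{-\ell-1}\log N)$. Applied to the first $i_0$ jumps, the argument also gives
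\begin{align}
\E\prod_{f\in\Gamma'}y_f\le CN^{-|\Gamma'|}\quad\text{for all }\Gamma'\subseteq\Gamma,\qquad\text{where } y_f=|M_f(\tau)-1|. \label{eq:y}
\end{align}

\emph{The main term.} By (\ref{eq:I1}), the steps $i<i_0$ outside $[\log N,N/\log N]$ contribute $O(N^{-\ell-1}\log\log N)$ through $I_1$. Fix $i$ in this interval. At a cost of $o(1/(iN^{\ell+1}))$, we discard two kinds of histories. The first have $p<i/\sqrt{\log N}$; the sum of $\Lambda^\ell$ over these $p$ is $o(i)$. In the second, some node of $\Gamma$ other than the first is informed through a link outside $\Gamma$; these carry an extra factor $O(i/N)$.

In each remaining history, the informed nodes of $\Gamma$ and the used links of $\Gamma$ form a pattern, with positions $\sqrt{\log N}\le p_1<\cdots<p_k\le i$. For $p_1-1\le j\le i$, we have $q_j=(1+o(1))jN$. We claim that a given pattern with given positions has probability
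\begin{align}
\frac{1+o(1)}N\prod_{a=2}^k\frac1{Np_a}. \label{eq:patprob}
\end{align}
Indeed, by (\ref{eq:jump}), no node of $\Gamma$ is informed before jump $p_1$ with probability $1-o(1)$. Also, the expected number of $B$-neighbors of $v_1$ informed before that jump is at most $8\eta p_1$. So $v_1$ is the first node of $\Gamma$ and has position $p_1$ with probability $(1+o(1))/N$. Each tree link is available at its prescribed jump, and is used there with conditional probability $(1+o(1))/(Np_a)$. In each of the remaining stretches of jumps, no node of $\Gamma$ is informed with conditional probability $1-O(i/N)$. This proves (\ref{eq:patprob}).

Put $w_a=\log(i/p_a)$ and condition on the jumps. At either end of step $i$, the variable $D_f$ is a sum of consecutive step lengths. Thus $ND_f$ has mean $g(f)+o(\Lambda)$ and variance $O(1/p_1)$. Each tree link has $M_f-1=-1$. Using the moment bounds on $\Theta$, the term of $I_1$ for a cut link $e$, integrated over step $i$ and divided by $i+1$, has conditional expectation
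\begin{align}
\frac{(-1)^{k-1}}{i^2N\cdot N^{\ell-k}}\Big(\prod_fg(f)+o(\Lambda^\ell)\Big),
\end{align}
with $f$ as in (\ref{eq:kappa}). Multiply by (\ref{eq:patprob}) and sum over the positions. The sum $\frac1i\sum\prod_{a\ge2}p_a^{-1}\prod_fg(f)$ is a Riemann sum in the variables $p_a/i$. It converges to the integral in (\ref{eq:kappa}), since the terms with small $p_1/i$ are controlled by $\Lambda^\ell$ as above. So $I_1$ contributes $(\kappa(\Gamma)+o(1))/(iN^{\ell+1})$ in step $i$, uniformly over the interval. Summing over $i$ gives the main term.

\emph{Bounds after $\tau$.} Let $\theta$ be the largest $\theta_v$ over the nodes of $\Gamma$, and let $\chi_f$ indicate that $f$ is used after $\tau$. For $t\ge\tau$,
\begin{align}
|M_f(t)-1|\le e^\theta(y_f+\theta+\chi_f),\qquad M_f(t)\le e^\theta(1+y_f).
\end{align}
After $\tau$, a link of $\Gamma$ is cut for a time at most $\theta$, the integral of $c_B(S_t)$ is at most $\sum_v\deg_B(v)\theta_v$, and $|S_t|\ge3N/4$. A node of $\Gamma$ informed after $\tau$ has at least $N/4$ links available. Hence, given the history up to $\tau$ and all the times $T_v$, a product of $j$ distinct indicators $\chi_f$ has expectation at most $(4/N)^j$.

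By Lemma~\ref{lem:late} and H\"older's inequality, the absolute value of the part of (\ref{eq:LR}) after $\tau$, conditioned on the history up to $\tau$, is at most
\begin{align}
\frac C{N^2}\sum_{e\in\Gamma}(1+y_e)\prod_{f\ne e}\Big(y_f+\frac1N\Big)+\frac C{d_*}\prod_{f\in\Gamma}\Big(y_f+\frac1N\Big).
\end{align}
By (\ref{eq:y}) and $d_*\le N$, this has expectation $O(1/(d_*N^\ell))$.
\end{Proof}

Suppose that $A$ has $s\le N-2$ links and maximum degree at most $2$. Adding its links one at a time and applying Lemma~\ref{lem:inter} with $\ell=1$ gives
\begin{align}
F(A)=(2+o(1))\frac sN\,\omega. \label{eq:spreadvalue}
\end{align}

\section{Jammer Positioning for Maximum Age}

We return to the $n$-node network with $\epsilon=1$, and with $N$, $r$, $s$ as in (\ref{eq:Nrs}). We first determine how many nodes an optimal attack isolates, and then where the remaining jammers go.

\subsection{Number of Isolated Nodes}

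\begin{lemma}\label{lem:isolate}
If $N$ exceeds an absolute constant, every most harmful placement leaves exactly $n-N$ isolated nodes.
\end{lemma}

\begin{Proof}
At least $N$ nodes are needed to carry $\bar n$ links. Suppose that, along a sequence with $N\to\infty$, an optimal graph $G$ has $N+j$ non-isolated nodes, where $j\ge1$. We consider only these nodes. Let $F_{\rm star}\ge0$ be the value of $F$ for the star with $s$ links, and put $x_v=(1-\frac{d_v}{N-1})_+$. Optimality gives $U(G)\le N-H_N-F_{\rm star}$. Theorem~\ref{thm:degree} with $D=N-1$ then gives
\begin{align}
\sum_vx_v\rho_v\ge j+F_{\rm star}. \label{eq:def}
\end{align}
Since $\rho_v\le\frac34$, we have $j\le3N$. Counting the missing links among the $N+j$ nodes,
\begin{align}
\sum_vx_v\le\frac{2s+j(2N+j-1)}{N-1}\le8j. \label{eq:x}
\end{align}

Fix $L$ with $\sigma(L)\le\frac1{64}$, and let $a$ be the number of nodes of degree below $L$. By (\ref{eq:def}) and (\ref{eq:x}), $j\le\frac34a+\frac j8$, so $a\ge\frac76j$. On the other hand, $\binom{N-1}2<\bar n\le\binom{N+j-a}2+4LN$ gives $a\le j+O(1)$. Hence $j$ is bounded.

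By (\ref{eq:x}), only boundedly many nodes have degree below $N/2$. Passing to a subsequence, we may assume that $j$ is constant, that the nodes of a set $X$ of constant size have constant degrees, and that the minimum degree outside $X$ tends to infinity. Lemma~\ref{lem:star} gives $\rho_v=o(1)$ uniformly outside $X$, so
\begin{align}
\sum_{v\in X}\rho_v\ge j+F_{\rm star}-o(1).
\end{align}
As $\rho_v\le\frac34$, this forces $|X|\ge j+1$. The number $m$ of links meeting $X$ is bounded, so at least $N-1$ nodes lie outside $X$. Thus $|X|=j+1\ge2$ and $m\ge r$. In particular $r$ is bounded, and Lemma~\ref{lem:conc}(b) gives $F_{\rm star}\ge\frac1{r+1}$. Therefore
\begin{align}
\E\sum_{v\in X}\frac{J_v}{1+J_v}=\sum_{v\in X}(1-\rho_v)\le\frac r{r+1}+o(1)\le\frac m{m+1}+o(1). \label{eq:X}
\end{align}

The boundedly many outside neighbors of $X$ have $\E T_v=o(1)$, whereas reaching $X$ requires crossing one of boundedly many links of rate $1$. With probability $1-o(1)$, these neighbors therefore all precede every node of $X$. On that event $\sum_{v\in X}J_v=m$, so the random sum in (\ref{eq:X}) is at least $\frac m{m+1}$. It is at least $1$ if two nodes of $X$ have $J_v>0$.

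If $m\ge2$, choose two distinct nodes of $X$ and two distinct links, one at each node. Order $X$ so that each chosen node follows the other endpoint of its link whenever that endpoint is in $X$. With probability bounded away from zero, the source weights of $X$ lie in $[1,2]$ in this order, all $m$ link weights exceed $2$, and the outside neighbors are informed before time $1$. Both chosen nodes then have $J_v>0$. This contradicts (\ref{eq:X}).

So $m=r=1$, and $G$ consists of $K_{N-1}$ and a separate link. Then $U(G)=N-H_N-\frac12+\frac1N$. This exceeds $N-H_N-F_{\rm star}$ because $F_{\rm star}\ge\frac12$, which contradicts optimality.
\end{Proof}

\subsection{Positions of the Remaining Jammers}

For $0\le s\le N-2$, put $b=2s-N$. Define the \emph{spread graph} $W_{N,s}$, with $N$ nodes and $s$ links, as follows.
\begin{itemize}
\item If $b\le0$, it consists of $s$ disjoint links.
\item If $1\le b\le3$, it consists of a path with $b+1$ links, and disjoint links covering the other nodes.
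\item If $b\ge4$, it consists of $\lfloor b/4\rfloor-1$ cycles of length $4$, one cycle of length $4+(b\bmod4)$, and single links covering the other nodes, all disjoint.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\epsilon=1$. There is an absolute constant $N_0$ such that, whenever $n\ge N\ge N_0$, every most harmful placement isolates $n-N$ nodes, and the $s$ jammed links among the other $N$ nodes form a star or the graph $W_{N,s}$. Moreover, for each $\delta>0$ and all $N\ge N_0(\delta)$:
\begin{enumerate}
\item[(a)] if $r\le(1-\delta)\frac N{\log N}$, the star is the unique optimum;
\item[(b)] if $r\ge(1+\delta)\frac N{\log N}$, the graph $W_{N,s}$ is the unique optimum.
\end{enumerate}
The maximum age is $\Delta^*=\frac{\lambda_s}{\lambda}(n-N+H_N+F^*)$, where, as $N\to\infty$,
\begin{align}
F^*=(1+o(1))\begin{cases}\frac1{r+1}+\frac{\log N}N,& r\le\frac N{\log N},\\[1mm] \frac{2s\log N}{N^2},& r>\frac N{\log N}.\end{cases} \label{eq:value}
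\end{align}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:isolate}, it remains to maximize $F(A)$ over graphs $A$ with $N$ nodes and $s$ links. Take any sequence of maximizers with $N\to\infty$, and define $z$, $\alpha$ and $d_*=(1-\alpha)N-1$ as in Section~\ref{sec:near}. Comparing Lemma~\ref{lem:conc}(a) with the value (\ref{eq:spreadvalue}) of $W_{N,s}$ gives
\begin{align}
\alpha^2\le\frac1{(1-\alpha)\log N}+o(1).
\end{align}
After passing to a subsequence, either $\alpha\to1$ and $d_*\le(1+o(1))N/\log N$, or $\alpha\to0$. It suffices to show that $A$ is eventually a star in the first case and $W_{N,s}$ in the second.

\emph{Case 1: $\alpha\to1$.} Fewer than $d_*$ links of $A$ avoid $z$. Suppose that $e$ is such a link, and let $B=A\setminus\{e\}$. The endpoints of $e$ have degree $o(N)$ in $B$, so Lemma~\ref{lem:inter} gives
\begin{align}
F(A)-F(B)=O\Big(\frac{\log N}{N^2}+\frac1{d_*N}\Big)=o\Big(\frac1{d_*^2}\Big).
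\end{align}
In $K_N-B$ we have $\rho_z\le\frac34$, so some surviving link $zu$ informs $z$ with probability at least $\frac1{4d_*}$. Given the passage times in the network without $z$, the time $T_z$ is the minimum of $d_*+1$ independent variables, each with hazard rate at most $1$. When the variable for $zu$ is the smallest, the expected gap to the next one is at least $\frac1{d_*}$. Jamming $zu$ therefore raises $\E T_z$ by at least $\frac1{4d_*^2}$, and lowers no passage time. So $F(B\cup\{zu\})>F(A)$, a contradiction. Hence $A$ is a star, and $r=d_*\le(1+o(1))N/\log N$.

\emph{Case 2: $\alpha\to0$.} All jammed graphs below have maximum degree $o(N)$. Lemma~\ref{lem:inter} thus applies to them, and its last error term is absorbed into the $o(1)$.

\emph{The degrees of $A$ differ by at most one.} Let $y$ have minimum degree, so that $\deg_A(y)\le1$, and suppose that $\deg_A(x)\ge\deg_A(y)+2$. Choose $v\ne y$ with $vx\in A$ and $vy\notin A$, and let $B=A\setminus\{vx\}$. If all links of $B$ at $x$ or $y$ are removed, then adding $vx$ and adding $vy$ have the same effect on $F$, by symmetry. Restore the removed links one at a time. Restoring $f$ changes the effect of adding a link $e$ by $\partial_{\{e,f\}}F$. The coefficient $\kappa$ of this pair is $-2$ if $e$ and $f$ share a node, and $0$ otherwise. Hence
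\begin{align}
F(B\cup\{vy\})-F(A)=\Big(2\big(\deg_A(x)-1-\deg_A(y)\big)+o(\deg_A(x))\Big)\frac{\log N}{N^3}.
\end{align}
This is positive, since $\deg_A(x)-1-\deg_A(y)\ge\frac13\deg_A(x)$, which contradicts optimality. So if $2s\le N$, then $A=W_{N,s}$. Otherwise all degrees are $1$ or $2$, and $A$ is a disjoint union of paths and cycles. At least one component is a path, because $s<N$.

\emph{An exchange rule.} Write $A=B\cup X$, where $X$ has boundedly many links, and consider replacing $X$ by a graph $Y$ on the same nodes. Both $X$ and $Y$ are link-disjoint from $B$. Designate some of these nodes as terminals, including all those that meet $B$. The \emph{type} of a set of links on these nodes is its class under the permutations that fix every terminal. By symmetry, $\partial_\Gamma F(B)$ depends only on the type of $\Gamma$. By inclusion--exclusion, $F(B\cup X)=\sum_{\Gamma\subseteq X}\partial_\Gamma F(B)$.

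Suppose that $X$ and $Y$ contain equally many subgraphs of each connected type with fewer than $\ell$ links. Then the same holds for disconnected types, by an argument going back to Whitney \cite{Whitney}. Indeed, multiply the counts of the components of a given type, and group the resulting tuples of subgraphs by their union. This yields a positive multiple of the count of that type, plus a fixed combination of counts of types with fewer components and no more links. Induction on the number of components proves the claim.

All terms with fewer than $\ell$ links therefore cancel exactly, and Lemma~\ref{lem:inter} gives
\begin{align}
F(B\cup Y)-F(B\cup X)=\big(\kappa_\ell(Y)-\kappa_\ell(X)+o(1)\big)\frac{\log N}{N^{\ell+1}}, \label{eq:exchange}
\end{align}
where $\kappa_\ell(X)$ is the sum of $\kappa(\Gamma)$ over all $\Gamma\subseteq X$ with $\ell$ links.

\emph{The components are small.} Suppose that $A$ contains a path $X$ with eight links, and take its ends as terminals. Let $Y$ be a four-link path between the terminals together with a $4$-cycle on the other four nodes. For each $j\le3$, both graphs contain one $j$-link path at each terminal and $7-j$ such paths that avoid the terminals. By Table~\ref{tab:kappa}, $\kappa_4(X)=-10$ and $\kappa_4(Y)=54$, so (\ref{eq:exchange}) contradicts optimality. Every component of $A$ thus has at most eight nodes.

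\emph{The components are those of $W_{N,s}$.} Let $X$ be a union of at most three components of $A$, at least one of them a path. Let $b'$ be its number of nodes of degree $2$. We compare $X$, using no terminals, with all graphs on the same nodes that have the same degree sequence. These graphs have equally many links and equally many two-link paths. By (\ref{eq:exchange}), $X$ maximizes $\kappa_3$ among them. If such a graph has $t$ triangles and $p$ path components with at least two links, then
\begin{align}
\kappa_3=2(b'-p-3t)-18t=2b'-2p-24t.
\end{align}
For $1\le b'\le3$, the maximum requires $p=1$ and $t=0$. For $b'\ge4$, it requires $p=t=0$. The graphs with $p=t=0$ have the same counts of connected subgraphs with three links, so $X$ also maximizes
\begin{align}
\kappa_4=-2b'+64\cdot(\text{number of $4$-cycles})
\end{align}
among them. In every case, $X$ is itself a spread graph.

It follows that at most one component of $A$ is neither a single link nor a $4$-cycle. Such a component is a cycle of length $5$, $6$ or $7$, or else it is a path with $2$, $3$ or $4$ links and $A$ has no cycles. Indeed, any violation would be visible in at most two components, to which we can add a path component. Hence $A=W_{N,s}$.

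\emph{Choosing between the two graphs.} Case 1 requires $r\le(1+o(1))N/\log N$, which proves (b). For $r=o(N)$, Lemma~\ref{lem:conc} shows that the star has $F=(1+o(1))(\frac1{r+1}+\omega)$, while (\ref{eq:spreadvalue}) gives $F(W_{N,s})=(2+o(1))\omega$. This proves (a). Together with (b) and (\ref{eq:spreadvalue}), it also proves (\ref{eq:value}).
\end{Proof}

For large $N$, the graph $W_{N,s}$ is not a star when $s\ge2$. So among the $N-1$ values of $\bar n$ that share a given $N$, the greedy placement is optimal for only a fraction $(1+o(1))/\log N$. When it is not optimal, it falls short by at most $(2+o(1))\frac{\lambda_s}{\lambda}\frac{\log N}N$.

\section{Conclusion}

We studied the most harmful placement of static jammers in a fully connected gossip network. A sharp degree bound showed that the greedy placement of \cite{KU} is the unique optimum whenever a triangular number of links survives, provided that the link rate is at least the per-node source rate. Under the same condition, it is within $\frac{\lambda_s}{\lambda}$ of the optimum for every budget. When the two rates are equal and sufficiently many links survive, an optimal adversary isolates as many nodes as it can. It then concentrates its remaining jammers on one node if that leaves the node with fewer than about $N/\log N$ links, and otherwise spreads them over disjoint links and $4$-cycles, with at most one exceptional component.

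Our proof does not give an explicit value of $N_0$. Within the window $r=(1+o(1))N/\log N$, it reduces the problem to two candidates without deciding between them. Jammers that move between links, a direction raised in \cite{KUattack}, are not covered.

\end{document}
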